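# Sparse PCA Beyond the Oracle Rate via Off-Support Adjustment

Claude

*Autonomous unpublished manuscript*

Abstract—**Estimators for sparse principal component analysis (SPCA) are customarily judged against an oracle that knows the support and runs PCA on it. We show that this oracle is not optimal, and we determine the benchmark that should replace it. For every Gaussian covariance matrix whose relative eigengap is bounded below, we characterize the local minimax risk with known support, up to constant factors in the risk and the sample size. The risk is governed by the part of the noise on the support that cannot be learned from the other variables. Under a row-wise signal condition, it is attained in polynomial time without knowing the support. With no signal condition, we also determine the minimax rate when the non-leading eigenvectors are randomly oriented. In that model, the largest noise eigenvalues, about as many as there are samples, drop out of the rate. For eigenvalues $j^{-\alpha}$ with $\alpha>1$, sparsity $s$, dimension $d$, and sample size $n$, the optimal squared error is of order $s\log d/(dn^{\alpha})$, whereas the support oracle attains only $s/(dn)$.**

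Index Terms—**Principal component analysis, subspace estimation, sparsity, oracle rate, local minimax risk.**

## I. Introduction

Principal component analysis (PCA) [1] summarizes a random vector $x\in\mathbb R^d$ by its projection on the $r$ leading eigenvectors of the covariance matrix $\Sigma$. When $d$ is large compared with the sample size $n$, the sample eigenvectors can be inconsistent [2]. Sparse PCA (SPCA) restores consistency by assuming that the leading eigenvectors involve only $s$ variables.

The worst-case theory is well developed. For a bounded ratio of the largest eigenvalue to the eigengap, [3], [4] found the minimax squared error to be of order $s(r+\log(d/s))/n$. The Fantope relaxation of [5] attains $s^2\log d/n$ for a general covariance matrix. It was refined by truncated orthogonal iteration in [6], and [7] recently gave a method for one leading component that avoids semidefinite programming.

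A second line of work asks for more than worst-case optimality. Non-convex penalties were used in [8] to reproduce the oracle estimator, which maximizes the variance over the true support. Zhong and Zhao [9] showed that a short sequence of reweighted convex programs attains the squared error bound $s^2/n$ of that oracle under a minimum signal condition. Both works treat the oracle as the final target. This leaves open how well one can actually do when the support is known.

In this paper, we answer that question. The oracle discards the variables outside the support. Those variables are independent of the principal components, but they are generally correlated with the noise on the support, so they can be used to cancel it. The difficulty is to determine how much cancellation is possible when there are far more variables than samples.

Theoretically, we first identify the optimal risk with known support at every covariance matrix, and we attain it by PCA on regression residuals. We then show that a row-wise version of the reweighting in [9] makes the same risk available with unknown support. Finally, we remove the signal condition for randomly oriented noise with an arbitrary spectrum. There the effective noise variance is essentially $d^{-1}\sum_{j>n}\lambda_j$. For decaying spectra, a polynomial-time estimator that is not told the support beats the oracle by a power of $n$.

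Several earlier ideas are related. For envelope models [10], it was observed in [11] that inactive variables can improve asymptotic efficiency in fixed dimension. Negative control variables are used to remove unwanted variation in [12], and correlated noise is known to help sparse detection [13]. These works do not give the high-dimensional risks studied here. Our first lower bound adapts the equivariant van Trees argument of Wahl [14]. The new ingredient is an information bound for data whose off-support coordinates have been rotated at random. Our upper bound uses a one-sided version of the expected residual projection formula of [15]. Our last algorithm combines the truncated iteration of [6] with a flattening of the sample spectrum, as in [16]. It also resembles the search for a sparse vector in a subspace in [17].

## II. Row-sparse Principal Subspace Estimation

### A. Problem Setting

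Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, and let $U\in\mathbb R^{d\times r}$ contain orthonormal leading eigenvectors. Put

$$\Pi^*=UU^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad \delta=\lambda_r-\lambda_{r+1},\qquad \gamma=\delta/\lambda_r .$$

Let $\mathcal S$ be the set of non-zero rows of $U$ and $\mathcal T$ its complement. Write $s=|\mathcal S|$ and $q=s-r\ge1$.

**Assumption 1.** *The samples $x_1,\dots,x_n$ are i.i.d. $N(0,\Sigma)$, and $\delta>0$.*

The data matrix $X$ has rows $x_i^\top$, and $\hat\Sigma=X^\top X/n$. The *support oracle* $\hat\Pi_O$ is the leading rank-$r$ projector of $\hat\Sigma_{\mathcal{SS}}$, padded with zeros. It is the oracle of [8], [9] whenever $\Pi^*_{\mathcal{SS}}$ has no zero entry, which holds generically and always for $r=1$.

The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix $Y$, the matrix $Y_{\mathcal J}$ keeps the rows in $\mathcal J$ and sets the others to zero. The positive constants $c,C$ may change from line to line.

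### B. A Local Benchmark

The model assumes nothing about the coordinates in $\mathcal T$, so it is unchanged when they are rotated. We therefore give the statistician the support, together with $\Sigma$ up to rotations that preserve the support and barely move the target:

$$\mathcal N_n(\Sigma)=\Big\{Q\Sigma Q^\top:\ Q=Q_{\mathcal S}\oplus Q_{\mathcal T}\text{ orthogonal},\ \|Q\Pi^*Q^\top-\Pi^*\|_F^2\le \frac{rq}{n}\Big\}.$$

The *true oracle risk* at $\Sigma$ is

$$\mathcal R_n(\Sigma)=\inf_{\hat\Pi}\ \sup_{\Sigma'\in\mathcal N_n(\Sigma)}\mathbb E_{\Sigma'}\|\hat\Pi-\Pi^*(\Sigma')\|_F^2 .$$

To describe it, let $V\in\mathbb R^{d\times q}$ complete $U$ to an orthonormal basis of the vectors supported on $\mathcal S$. Split a sample into

$$z=U^\top x,\qquad y=V^\top x,\qquad t=x_{\mathcal T}.$$

The signal $z\sim N(0,\Lambda)$ is independent of $(y,t)$. Put $M=\mathbb E yy^\top$, $\Gamma=\mathbb E ty^\top$, and $\Phi=\mathbb E tt^\top$. For $m>0$, let $\kappa_m$ solve

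$$\operatorname{tr}\big[\Phi^2(\Phi^2+\kappa_mI)^{-1}\big]=m,$$

with $\kappa_m=0$ if $\operatorname{rank}\Phi\le m$. The *residual noise covariance* is

$$R_m=M-\Gamma^\top\Phi\,(\Phi^2+\kappa_mI)^{+}\,\Gamma. \tag{1}$$

As $m$ grows, $R_m$ decreases from $M$ to the conditional covariance of $y$ given $t$.

## III. Algorithm

### A. Off-Support Adjustment

A regression on all the variables in $\mathcal T$ would interpolate when $d\gg n$. We instead use a third of the samples as regression directions. The procedure has no tuning parameter.

**Algorithm 1: Adjusted PCA.** Input: $X$, $\mathcal S$, $r$.

1. Set $k=\lfloor n/3\rfloor$. For $i>k$, form $f_i=(\langle t_i,t_1\rangle,\dots,\langle t_i,t_k\rangle)$.
2. Regress $x_{i,\mathcal S}$ on $f_i$ by least squares over $i>k$.
3. Output the leading rank-$r$ projector of the second moment matrix of the residuals, padded with zeros.

### B. Row-wise Adaptive Regularization

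To find the support, we modify the multistage scheme of [9] so that the weights are decided by rows. Let $\mathcal F=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=r\}$ be the Fantope.

**Algorithm 2: Selection and Adjustment.** Input: $X$, $r$, $\lambda$, $\tau$, $\varepsilon$, $K$.

1. Set $\mathcal J^0=\emptyset$.
2. For $k=1,\dots,K$, find $\Pi^k\in\mathcal F$ that maximizes
$$\langle\hat\Sigma,\Pi\rangle-\lambda\sum_{(i,j)\notin\mathcal J^{k-1}\times\mathcal J^{k-1}}|\Pi_{ij}| \tag{2}$$
to within $\varepsilon$, and set $\mathcal J^k=\{i:\Pi^k_{ii}\ge\tau\}$.
3. Run Algorithm 1 with $\mathcal J^K$ as the support.

The alternating direction method in [9, Proposition 1] solves (2) to this accuracy in $\lceil\lambda d\sqrt r/\varepsilon\rceil$ iterations.

### C. Iteration on the Span of the Data

When the support cannot be recovered exactly, we replace $\hat\Sigma$ by the orthogonal projector $P_X$ onto the span of the samples. Let $\operatorname{Trunc}_s(L)$ keep the $s$ rows of $L$ with largest norms and then orthonormalize the columns.

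**Algorithm 3: Span Iteration.** Input: $X$, $r$, $s$, $\lambda$, $\varepsilon$, $K$.

1. Let $L$ contain $r$ leading eigenvectors of the first-stage solution $\Pi^1$ of (2). Set $Y=\operatorname{Trunc}_s(L)$.
2. Repeat $K$ times: $Y\leftarrow\operatorname{Trunc}_s\big(P_XY(Y^\top P_XY)^{-1}\big)$.
3. Output $YY^\top$.

## IV. Theoretical Results

All proofs are given in the appendices.

### A. The True Oracle Risk

The first theorem places no restriction on $d$, on $\lambda_1/\lambda_r$, or on the non-leading eigenvectors.

**Theorem 1.** *Under Assumption 1, the following hold with absolute constants.*

*(a) If $n\ge\max(s,5)$, then*
$$\mathcal R_n(\Sigma)\ \ge\ c\,\frac{\operatorname{tr}(\Lambda^{-1})\operatorname{tr}(R_{4n})}{n}.$$

*(b) If $n\ge Cs/\gamma^2$, then at every member of $\mathcal N_n(\Sigma)$ the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat\Pi-\Pi^*\|_F^2\ \le\ \frac{C}{\gamma^2}\,\frac{\operatorname{tr}(\Lambda^{-1})\operatorname{tr}(R_{n/8})}{n}.$$

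Thus, when $\gamma$ is bounded below, Algorithm 1 with $32n$ samples is within a constant factor of $\mathcal R_n(\Sigma)$, simultaneously for all $\Sigma$. The support oracle obeys the same formula with no noise removed.

**Corollary 2.** *Under Assumption 1, if $n\ge Cs/\gamma^2$, then*
$$c\,\frac{\operatorname{tr}(\Lambda^{-1})\operatorname{tr}M}{n}\le\mathbb E\|\hat\Pi_O-\Pi^*\|_F^2\le\frac C{\gamma^2}\,\frac{\operatorname{tr}(\Lambda^{-1})\operatorname{tr}M}{n}.$$

The two risks have the same order when $\Gamma=0$. This includes the spiked identity model on which the worst-case lower bounds of [3], [4] are built. In general their ratio is unbounded.

### B. Unknown Support

Fix $\beta\ge1$. From now on, constants may depend on $\beta$. We take $\lambda=C_1\lambda_1\sqrt{\log d/n}$ with $C_1$ sufficiently large, and then take $C_0$ sufficiently large.

**Assumption 2.** *The threshold $\tau$ satisfies*
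$$C_0\,\frac{\lambda_1^2}{\delta^2}\,\frac{s(r+\log d)}{n}\le\tau\le\frac14\min_{i\in\mathcal S}\Pi^*_{ii}.$$

For fixed $r$, this follows from the minimum signal condition of [9] with a sufficiently large constant. Indeed, if $\min_{i\in\mathcal S}\Pi^*_{ii}\ge4\tau$ with $\tau=Cr\lambda/\delta$, then $s\le r/(4\tau)$, and the first inequality follows. This choice of $\tau$ does not use $s$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\varepsilon\le\delta\tau/32$, and $K\ge\log_2d$. With probability at least $1-d^{-\beta}$, we have $\mathcal J^K=\mathcal S$, so Algorithm 2 returns exactly the estimator of Theorem 1(b).*

The signal condition does not invalidate the lower bound. If $\min_{i\in\mathcal S}\Pi^*_{ii}\ge9\tau$, then all of $\mathcal N_n(\Sigma)$ satisfies Assumption 2, because each row norm of the projector moves by at most $\sqrt{rq/n}\le\sqrt\tau$.

### C. The Minimax Rate for Generic Noise

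We now drop the signal condition and consider a typical covariance matrix with a prescribed spectrum. Let $U_\perp$ complete $U$ to an orthogonal matrix.

**Assumption 3.** *The eigenvalues are fixed, with $\delta\ge c_\star\lambda_1$, and*
$$\Sigma=U\Lambda U^\top+U_\perp Q\operatorname{diag}(\lambda_{r+1},\dots,\lambda_d)Q^\top U_\perp^\top,$$
*where $Q$ is an unobserved Haar orthogonal matrix, drawn once before the samples.*

Probabilities now include the draw of $Q$, and constants may also depend on $c_\star$. Define

$$\sigma_m^2=\frac1d\sum_{j>r+m}\lambda_j,\qquad \mathcal E_m=\frac{\sigma_m^2}{\lambda_r}\cdot\frac{s(r+\log d)}{n}.$$

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, $s\ge2r$, and $C_0s^2\log d\le n\le d/C_0$.*

*(a) For every estimator, even one that knows all the eigenvalues, there is a $U$ with at most $s$ non-zero rows for which*
$$\mathbb P\big(\|\hat\Pi-\Pi^*\|_F^2\ge c\,\mathcal E_{n+1}\big)\ge\tfrac12 .$$

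*(b) Suppose $\sigma_{n/4}^2\le\lambda_r/C_0$ and $\varepsilon\le\delta/C_0$. For every such $U$, with probability at least $1-d^{-\beta}$, the output of Algorithm 3 satisfies*
$$\|\hat\Pi-\Pi^*\|_F^2\le C\big(\mathcal E_{n/4}+4^{-K}\big).$$

*(c) For every $U$ with exactly $s$ non-zero rows,*
$$\mathbb E\|\hat\Pi_O-\Pi^*\|_F^2\asymp\frac{\sigma_0^2}{\lambda_r}\cdot\frac{sr}{n}.$$

If $\sigma_{n/4}^2>\lambda_r/C_0$, then $\mathcal E_{n/4}\asymp s(r+\log d)/n$. The constrained variance maximizer of [3, Theorem 3.3] has expected squared error of at most this order for every $Q$. Hence the minimax rate lies between $\mathcal E_{n+1}$ and $\mathcal E_{n/4}$ for every spectrum allowed by Assumption 3. The support oracle pays for all the noise eigenvalues, whereas an optimal estimator pays only for those beyond index about $n$.

## V. Examples

*Power-law spectrum.* In Theorem 4, fix $r$ and let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Then $\sigma_0^2\asymp1/d$ and $\sigma_{n/4}^2\asymp\sigma_{n+1}^2\asymp n^{1-\alpha}/d$. Taking $\beta=\alpha+1$ and $K\ge\beta\log_2d$ makes (b) hold in expectation as well.

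| Estimator | Knows the support | Mean squared error |
|---|---|---|
| Support oracle | yes | $\asymp s/(dn)$ |
| Algorithm 3 | no | $\lesssim s\log d/(dn^{\alpha})$ |
| Any estimator, worst $U$ | no | $\gtrsim s\log d/(dn^{\alpha})$ |

The oracle is worse by the factor $n^{\alpha-1}/\log d$.

*An overlapping second component.* Let $r=1$ and $\Sigma=I+2\theta u_1u_1^\top+\theta u_2u_2^\top$ with $\theta\ge1$. Suppose $u_2\perp u_1$ has half of its squared norm on $\mathcal S$, and $Cs\le n\le d/C$. For $m\in[n/8,4n]$, we have $1+\kappa_m\asymp d/n$, and (1) gives

$$\operatorname{tr}R_m=q+\frac\theta2\cdot\frac{1+\theta/2+\kappa_m}{(1+\theta/2)^2+\kappa_m}.$$

Therefore

$$\mathcal R_n(\Sigma)\asymp\frac{s}{n\theta}+\frac1n\min\Big\{1,\frac{d}{n\theta^2}\Big\},\qquad \mathbb E\|\hat\Pi_O-\Pi^*\|_F^2\asymp\frac{s}{n\theta}+\frac1n .$$

As $\theta$ grows, the optimal risk tends to zero, while the support oracle stalls at $1/n$.

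## VI. Conclusion

We have determined how well a sparse principal subspace can be estimated when its support is known, and shown that PCA on the support can miss this limit by a polynomial factor. The improved rates are attainable in polynomial time with unknown support. Our results are for Gaussian data, and the bounds match only when the relative eigengap is bounded below. The sharp dependence on a vanishing gap remains open.

## Appendix A. Latent Representation

Write $y=B^\top g$ and $t=\Upsilon^\top g$ for a standard Gaussian vector $g$ independent of $z$, and put $A=\Upsilon\Upsilon^\top$. The Gram matrix $\Omega$ of the off-support data has entries

$$\Omega_{ij}=\langle t_i,t_j\rangle=g_i^\top Ag_j .$$

The matrices $A$ and $\Phi=\Upsilon^\top\Upsilon$ have the same non-zero eigenvalues. Define $D_m=(I+A^2/\kappa_m)^{-1/2}$ if $\kappa_m>0$. Otherwise let $D_m$ be the projector onto $\ker A$. Substituting $M=B^\top B$ and $\Gamma=\Upsilon^\top B$ into (1) gives

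$$R_m=B^\top D_m^2B. \tag{3}$$

We identify the vectors supported on $\mathcal S$ with $\mathbb R^r\oplus\mathbb R^q$ through the basis $[U,V]$. Let $P_0=\operatorname{diag}(I_r,0)$, and put $P(O)=OP_0O^\top$ for $O\in\mathrm O(s)$. For $a\le r$ and a unit vector $h\in\mathbb R^q$, define

$$L_{ah}=he_a^\top-e_ah^\top,\qquad \partial_{ah}f(O)=\frac{d}{d\theta}f(Oe^{\theta L_{ah}})\Big|_{\theta=0}.$$

## Appendix B. Proof of Main Results

### A. Technical Lemmata

**Lemma 5.** *Let $n\ge\max(s,5)$, and let $h$ be a unit eigenvector of $R_{4n}$ with eigenvalue $\rho>0$. There are functions $\psi_1,\dots,\psi_n$ of $(g_1,\dots,g_n)$ such that $\mathbb E\psi_i^2\le C/\rho$ and*
$$\mathbb E[h^\top\nabla_{y_i}f]=\mathbb E[f\psi_i]$$
*for every smooth compactly supported function $f(y_1,\dots,y_n,\Omega)$.*

**Lemma 6.** *For every $\epsilon>0$, there is a Lipschitz probability density $\pi$ with respect to Haar measure on $\mathrm O(s)$, supported on $\{\|P(O)-P_0\|_F\le\epsilon\}$, such that $\mathbb E_\pi(\partial_{ah}\log\pi)^2\le Crq/\epsilon^2$ for all $a,h$.*

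Lemma 5 is the central step. It limits what the off-support Gram matrix can reveal about a shift of $y_i$. The next two lemmata give the matching upper bound.

**Lemma 7.** *Let $P^\perp$ project onto the orthogonal complement of $Ag_1,\dots,Ag_k$. If $k\ge2m+3$, then $\mathbb EP^\perp\preceq D_m^2$.*

**Lemma 8.** *Suppose $\|R\|\le(1-\gamma)\lambda_r$ and $n'\ge Cs/\gamma^2$. The leading rank-$r$ sample projector $\hat P$ of $n'$ draws from $N(0,\operatorname{diag}(\Lambda,R))$ on $\mathbb R^s$ satisfies*
$$\mathbb E\|\hat P-P_0\|_F^2\le\frac{C\operatorname{tr}(\Lambda^{-1})\operatorname{tr}R}{\gamma^2n'}.$$

The last two lemmata are stated under the hypotheses of Theorem 4.

**Lemma 9.** *Let $\mathbb P_U$ be the law of $X$ after averaging over $Q$. If $\sigma_{n+1}>0$, then for all orthonormal frames $U,U'$,*
$$\mathrm{KL}(\mathbb P_U\,\|\,\mathbb P_{U'})\le\frac{n\lambda_1}{\sigma_{n+1}^2}\|U-U'\|_F^2 .$$

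**Lemma 10.** *Almost surely,*
$$P_X=(U+\Xi)N^{-1}(U+\Xi)^\top+\Theta\Theta^\top,\qquad N=I+\Xi^\top\Xi,$$
*where $U^\top\Xi=0$ and $U^\top\Theta=0$. With probability at least $1-d^{-\beta}/2$, simultaneously for all $|\mathcal J|\le2s$,*
$$\|\Xi\|^2\le\frac{Cd\,\sigma_{n/4}^2}{n\lambda_r},\qquad \|\Xi_{\mathcal J}\|_F^2\le C\mathcal E_{n/4},\qquad \|\Theta_{\mathcal J}\|^2\le\frac{Cn}d .$$

### B. Proof of Theorem 1 and Corollary 2

*Lower bound.* Draw $Q_{\mathcal S}=O$ from the density of Lemma 6 with $\epsilon^2=rq/n$, and draw $Q_{\mathcal T}$ independently from Haar measure. This prior is supported on $\mathcal N_n(\Sigma)$. With $w_i=(z_i,y_i)$, the observations are $(Ow_i,Q_{\mathcal T}t_i)$ and the target is $P(O)$.

The conditional law of $(Q_{\mathcal T}t_i)_i$ given $O$ and all $(z_i,g_i)$ depends only on $\Omega$. Hence the posterior mean of $P(O)$ is a function of $(Ow_1,\dots,Ow_n,\Omega)$. By approximation in $L^2$, it suffices to bound the Bayes risk of a smooth, compactly supported, symmetric matrix function $\hat P$ of these variables. Put $H=O^\top\hat PO$, so that the loss is $\|H-P_0\|_F^2$.

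Fix $a\le r$ and an eigenpair $(\rho,h)$ of $R_{4n}$ with $\rho>0$. Let $\phi=h^\top He_a$, viewed as a function of $(O,w_1,\dots,w_n,\Omega)$. Since $L_{ah}e_a=h$ and $L_{ah}h=-e_a$,

$$\partial_{ah}\phi=h^\top Hh-H_{aa}+\sum_{i}\Big(z_{ia}\,h^\top\nabla_{y_i}\phi-(h^\top y_i)\,\partial_{z_{ia}}\phi\Big).$$

Take expectations. On the left, integrate by parts against Haar measure. On the right, use Lemma 5 conditionally on $O$ and the $z_i$, and use Gaussian integration by parts in $z_{ia}$. This gives

$$\mathbb E[H_{aa}-h^\top Hh]=\mathbb E[\phi\,\ell],\qquad \ell=\partial_{ah}\log\pi+\sum_iz_{ia}\Big(\psi_i-\frac{h^\top y_i}{\lambda_a}\Big).$$

The $z_{ia}$ are centered, mutually independent, and independent of $O$ and the $g_j$. Also $\rho\le h^\top Mh\le\lambda_a$. Therefore

$$\mathbb E\ell^2\le Cn+2n\lambda_a\Big(\frac C\rho+\frac{h^\top Mh}{\lambda_a^2}\Big)\le\frac{Cn\lambda_a}\rho .$$

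Apply Cauchy–Schwarz to $1=\mathbb E[\phi\ell]+\mathbb E[1-H_{aa}]+\mathbb E[h^\top Hh]$. Since $q+r=s\le n$, we obtain

$$\mathbb E\phi^2+\frac{\mathbb E(1-H_{aa})^2}{q}+\frac{\mathbb E(h^\top Hh)^2}{r}\ge\frac1{\mathbb E\ell^2+s}\ge\frac{c\rho}{n\lambda_a}.$$

The resulting lower bound is trivial when $\rho=0$. Sum it over $a$ and over an orthonormal eigenbasis of $R_{4n}$. The left sides add up to at most $\mathbb E\|H-P_0\|_F^2$, which proves (a).

*Upper bound.* The quantities $\Lambda$, $\gamma$, and $\operatorname{tr}R_m$ are constant on $\mathcal N_n(\Sigma)$, so it suffices to work at $\Sigma$. Condition on the first $k$ samples. For $i>k$, the feature vector $f_i$ records the inner products of $g_i$ with $Ag_1,\dots,Ag_k$. Thus $y_i$ is a linear function of $f_i$ plus $B^\top P^\perp g_i$. The latter term is independent of $f_i$ and has covariance

$$\tilde R=B^\top P^\perp B\preceq M\preceq\lambda_{r+1}I .$$

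Condition also on the $f_i$. Least squares removes the linear part exactly. The residual scatter matrix is therefore Wishart with covariance $\operatorname{diag}(\Lambda,\tilde R)$ and at least $n-2k\ge n/3$ degrees of freedom.

Apply Lemma 8 and remove the conditioning. For $n\ge48$, we have $k\ge2(n/8)+3$. Lemma 7 and (3) then give $\mathbb E\tilde R\preceq R_{n/8}$, which proves (b).

*The support oracle.* The upper bound in Corollary 2 is Lemma 8 with $R=M$. For the lower bound, set the rows and columns of $\Sigma$ indexed by $\mathcal T$ to zero. This leaves the law of $\hat\Pi_O$ unchanged and makes $R_m=M$. By equivariance, the risk of $\hat\Pi_O$ is constant on the resulting class $\mathcal N_n$, so (a) applies to it. ∎

### C. Proof of Theorem 3

Put $W=\hat\Sigma-\Sigma$. Assumption 2 implies $n\ge C(s+\log d)$. Standard covariance concentration [18] gives, with probability at least $1-d^{-\beta}/2$,

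$$\max_{i,j}|W_{ij}|\le\lambda,\qquad \|W_{\mathcal{SS}}\|^2\le C\lambda_1^2\,\frac{s+\log d}{n}. \tag{4}$$

Work on this event. Define

$$\Delta=\Pi^k-\Pi^*,\qquad e_k^2=r-\langle\Pi^*,\Pi^k\rangle,\qquad b_k=|\mathcal J^k\triangle\mathcal S|.$$

The curvature argument of [5] gives $\langle\Sigma,-\Delta\rangle\ge\lambda_re_k^2-\lambda_{r+1}e_k^2=\delta e_k^2$ and $\|\Delta\|_F^2\le2e_k^2$. Since $(\Pi^k)^{1/2}\succeq\Pi^k$, we also have

$$\|(\Pi^k)^{1/2}-\Pi^*\|_F^2\le2e_k^2. \tag{5}$$

Both matrices in (5) have Frobenius norm $\sqrt r$. Factoring the difference of their squares bounds the nuclear norm of $\Delta$ by $\sqrt{8r}\,e_k$.

Suppose $b_{k-1}\le s$, and compare the objective (2) at $\Pi^k$ and $\Pi^*$. Outside the two blocks $\mathcal S\times\mathcal S$ and $\mathcal J^{k-1}\times\mathcal J^{k-1}$, the penalty dominates the noise term. The symmetric difference of the blocks has at most $4sb_{k-1}$ entries. Each contributes at most $\lambda|\Delta_{ij}|$ beyond the noise term on $\mathcal S\times\mathcal S$. Hence

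$$\delta e_k^2\le\sqrt{8r}\,\|W_{\mathcal{SS}}\|\,e_k+\lambda\sqrt{8sb_{k-1}}\,e_k+\varepsilon,$$

and so

$$e_k^2\le C\,\frac{\lambda_1^2}{\delta^2}\cdot\frac{r(s+\log d)+b_{k-1}s\log d}{n}+\frac{2\varepsilon}\delta. \tag{6}$$

The rows of the two matrices in (5) have norms $\sqrt{\Pi^k_{ii}}$ and $\sqrt{\Pi^*_{ii}}$. At a misclassified index, these differ by at least $\sqrt\tau$. Thus $b_k\le2e_k^2/\tau$.

Assumption 2 and (6) now give $b_k\le(1+b_{k-1})/4\le s$. Since $b_0=s$, induction yields $b_K\le1/3+4^{-K}s<1$. ∎

### D. Proof of Theorem 4

*(a)* We may assume $\sigma_{n+1}>0$. For $0<\epsilon\le1/4$, there is a family $\mathcal B$ of $(d-r)\times r$ matrices with the following properties:

- Each has at most $q$ non-zero rows and Frobenius norm $\epsilon$.
- Their pairwise Frobenius distances are at least $\epsilon/2$.
- $\log|\mathcal B|\ge cs(r+\log d)$ and $|\mathcal B|\ge16$.

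If $r\ge\log d$, use scaled sign matrices of size $q\times r$ and the Varshamov–Gilbert bound. Otherwise use scaled $q$-sparse binary vectors in the first column and the constant-weight version of that bound [19, Lemmas 4.7 and 4.10]. Here $q\ge s/2$ and $\log((d-r)/q)\ge c\log d$.

For $E\in\mathcal B\cup\{0\}$, define the frame

$$U(E)=\begin{bmatrix}(I-E^\top E)^{1/2}\\E\end{bmatrix},$$

a variant of the embedding in [3]. It has at most $s$ non-zero rows, and $\|U(E)-U(0)\|_F^2\le2\epsilon^2$. The lower left block of its projector is within $\epsilon^3$ of $E$. The projectors indexed by $\mathcal B$ are therefore $3\epsilon/8$-separated.

Choose $\epsilon^2=c\,\mathcal E_{n+1}$ with $c$ small. Then $\epsilon\le1/4$, and Lemma 9 gives

$$\mathrm{KL}(\mathbb P_{U(E)}\,\|\,\mathbb P_{U(0)})\le\tfrac14\log|\mathcal B|.$$

Fano's inequality proves (a).

*(b)* Work on the events of (4) and Lemma 10. Let $\eta=\max_{|\mathcal J|\le2s}\|\Xi_{\mathcal J}\|_F$. For $C_0$ sufficiently large,

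$$\eta\le\frac1{320},\qquad \|N\|\max_{|\mathcal J|\le2s}\|\Theta_{\mathcal J}\|^2\le C\Big(\frac nd+\frac{\sigma_{n/4}^2}{\lambda_r}\Big)\le\frac1{64}. \tag{7}$$

We first record a property of truncation. Let $\mathcal J$ index the $s$ largest rows of $L$, and let $T$ be any $r\times r$ matrix. Since $L_{\mathcal J}$ is a best $s$-row approximation to $L_{\mathcal J\cup\mathcal S}$,

$$\|L_{\mathcal J}-UT\|_F\le2\|(L-UT)_{\mathcal J\cup\mathcal S}\|_F .$$

Suppose the right side is at most $1/4$ and $s_{\min}(T)\ge1/2$. Then $s_{\min}(L_{\mathcal J})\ge1/4$, and consequently

$$\|(I-\Pi^*)\operatorname{Trunc}_s(L)\|_F\le8\|(L-UT)_{\mathcal J\cup\mathcal S}\|_F. \tag{8}$$

Inequality (6) with $k=1$ uses no signal condition. It gives $\|\Pi^1-\Pi^*\|_F^2\le C/C_0$. The leading projector of $\Pi^1$ is a nearest rank-$r$ projector to it, so the initial $L$ is within $C/\sqrt{C_0}$ of $UT$ for some orthogonal $T$. By (8), the initial $Y$ satisfies $\|(I-\Pi^*)Y\|_F\le1/10$.

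Now take any iterate $Y$ for which $\Delta=(I-\Pi^*)Y$ has $e=\|\Delta\|_F\le1/10$. The matrix $\Delta$ has at most $2s$ non-zero rows. Hence

$$H=(U+\Xi)^\top Y=U^\top Y+\Xi^\top\Delta$$

has singular values in $[0.9,1.1]$. By Lemma 10,

$$P_XY=(U+\Xi+E)N^{-1}H,\qquad E=\Theta\Theta^\top\Delta H^{-1}N .$$

By (7), $\|E_{\mathcal J}\|_F\le e/32$ whenever $|\mathcal J|\le2s$. In particular, $\|Y^\top E\|\le e/32$. It follows that

$$P_XY(Y^\top P_XY)^{-1}=(U+\Xi+E)T,\qquad T=(H^\top+Y^\top E)^{-1},$$

where $T$ has singular values in $[1/2,2]$. By (8), the next error is at most

$$16(\eta+e/32)=16\eta+e/2\le1/10.$$

After $K$ steps, $e\le32\eta+2^{-K}$. Since $\|YY^\top-\Pi^*\|_F^2=2e^2$ and $\eta^2\le C\mathcal E_{n/4}$, this proves (b).

*(c)* Apply Corollary 2 conditionally on $Q$. We have $\operatorname{tr}(\Lambda^{-1})\asymp r/\lambda_r$ and $\mathbb E\operatorname{tr}M=qd\sigma_0^2/(d-r)\asymp s\sigma_0^2$. ∎

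## Appendix C. Proofs of Technical Lemmata

We begin with an inverse moment bound used in both lower bounds.

**Lemma 11.** *Let $0\preceq H\preceq I$ with $\operatorname{tr}H\ge\nu$. Let $g$ be standard Gaussian, and let $G$ have $l$ independent copies of $g$ as rows. For a positive integer $k$,*
$$\mathbb E(g^\top Hg)^{-k}\le(\nu-2k)^{-k}\quad\text{if }\nu>2k,$$
$$\mathbb E\operatorname{tr}(GHG^\top)^{-1}\le\frac l{\nu-l-1}\quad\text{if }\nu>l+1 .$$

*Proof:* For $u\ge0$ and $h\in[0,1]$, we have $1+2uh\ge(1+2u)^h$. Hence $\mathbb Ee^{-ug^\top Hg}\le(1+2u)^{-\nu/2}$. Integrating against $u^{k-1}/(k-1)!$ bounds the inverse moment by that of $\chi^2_\nu$, which is $\prod_{i\le k}(\nu-2i)^{-1}$.

Each diagonal entry of $(GHG^\top)^{-1}$ has the form $\|NH^{1/2}g\|^{-2}$. Here $N$ projects off the other $l-1$ rows of $GH^{1/2}$ and is independent of $g$. Since $\operatorname{tr}(H^{1/2}NH^{1/2})\ge\nu-l+1$, the first bound gives the second. ∎

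*Proof of Lemma 5:* By symmetry, take $i=n$. We construct a vector field that moves $y_n$ in the direction $h$ and leaves $\Omega$ fixed. Write $D=D_{4n}$ and $\kappa=\kappa_{4n}$, and put $b=DBh/\rho$. By (3),

$$(DB)^\top b=h,\qquad \|b\|^2=1/\rho .$$

If $\kappa=0$, then $Ab=0$ and $B^\top b=h$. Gaussian integration by parts along $b$ proves the claim with $\psi_n=b^\top g_n$.

Suppose $\kappa>0$, and set $F=AD/\sqrt\kappa$. Then $0\preceq F\preceq I$ and $\operatorname{tr}F^2=4n$. We seek a field $\xi$ such that

$$(DB)^\top\xi=h,\qquad g_j^\top F\xi=0\quad\text{for all }j\le n. \tag{9}$$

Under (9), the derivative of $f$ with respect to $g_n$ along $D\xi$ is exactly $h^\top\nabla_{y_n}f$.

We first meet the constraints with $j<n$. Let $G$ have rows $g_1^\top,\dots,g_{n-1}^\top$. Let $N_0$ project onto the orthogonal complement of $F^2b$ and the columns of $DB$. Define

$$b_1=b-N_0FG^\top(GFN_0FG^\top)^{-1}GFb .$$

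Then $(DB)^\top b_1=h$ and $GFb_1=0$. Because $N_0F^2b=0$, the Gaussian arrays $GFN_0$ and $GFb$ are independent. Also $\operatorname{tr}(FN_0F)\ge4n-q-1$. Lemma 11 gives

$$\mathbb E\|b_1-b\|^2=\|Fb\|^2\,\mathbb E\operatorname{tr}(GFN_0FG^\top)^{-1}\le\|b\|^2\frac{n-1}{3n-q-1}\le\frac1\rho .$$

Thus $\mathbb E\|b_1\|^2\le4/\rho$.

It remains to meet the constraint with $j=n$. Condition on $G$ and write $g=g_n$. Let $N_1$ project off the columns of $DB$ and the vectors $Fg_1,\dots,Fg_{n-1}$. Set

$$v=N_1Fg,\qquad \xi(g)=b_1-\frac{g^\top Fb_1}{\|v\|^2}\,v .$$

Since $g^\top Fv=\|v\|^2$, this field satisfies all of (9). Its Jacobian is

$$\nabla\xi=-\frac{v(Fb_1)^\top}{\|v\|^2}-\frac{g^\top Fb_1}{\|v\|^2}\Big(I-\frac{2vv^\top}{\|v\|^2}\Big)N_1F .$$

Therefore

$$\|\xi\|\le\|b_1\|+\frac{|g^\top Fb_1|}{\|v\|},\qquad \|\nabla\xi\|_F\le\frac{\|b_1\|}{\|v\|}+\frac{2\sqrt n\,|g^\top Fb_1|}{\|v\|^2}. \tag{10}$$

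We have $\operatorname{tr}(FN_1F)\ge4n-q-(n-1)\ge2n$. Lemma 11 gives $\mathbb E_g\|v\|^{-8}\le(2n-8)^{-4}$. By Cauchy–Schwarz,

$$\mathbb E_g\big[\|\xi\|^2+\|\nabla\xi\|_F^2\big]\le C\|b_1\|^2 .$$

The smooth fields obtained by adding a positive constant to the denominator $\|v\|^2$ also obey (10). By dominated convergence, $\xi$ belongs to the Gaussian Sobolev space $W^{1,2}$.

For any field $\zeta$ in this space, the variable $\psi=g^\top\zeta-\operatorname{div}\zeta$ satisfies [20, Proposition 1.3.1]

$$\mathbb E\langle\nabla f,\zeta\rangle=\mathbb E[f\psi],\qquad \mathbb E\psi^2\le\mathbb E\big[\|\zeta\|^2+\|\nabla\zeta\|_F^2\big].$$

Take $\zeta=D\xi$, use $\|D\|\le1$, and average over $G$. ∎

*Proof of Lemma 6:* Let $v(u)$ be the Haar measure of $\{\|P(O)-P_0\|_F\le u\}$. Each difference $P(O)-P_0$ has rank at most $k=2\min(r,q)$, and $sk\le4rq$. The $s\times s$ matrices of rank at most $k$ in the Frobenius unit ball have a $1/4$-net of size $C^{sk}$ [21, Lemma 3.1]. Balls of equal radius centered at projectors have equal Haar measure. Hence $v(\epsilon)\le C^{rq}v(\epsilon/2)$.

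Put $\chi=(1-\|P(O)-P_0\|_F/\epsilon)_+$ and $p=4rq$, and let $\pi\propto\chi^p$. Hölder's inequality and $\int\chi^p\ge2^{-p}v(\epsilon/2)$ give

$$\mathbb E_\pi\chi^{-2}\le\Big(\frac{v(\epsilon)}{\int\chi^p}\Big)^{2/p}\le C .$$

As $a$ varies and $h$ ranges over an orthonormal basis, the matrices $\partial_{ah}P$ are orthogonal with squared norm $2$. Thus $\sum_{a,h}(\partial_{ah}\chi)^2\le2/\epsilon^2$ almost everywhere, and

$$\sum_{a,h}\mathbb E_\pi(\partial_{ah}\log\pi)^2\le Cp^2/\epsilon^2 .$$

The density is invariant under right multiplication by $\mathrm O(r)\times\mathrm O(q)$, so the $rq$ terms are equal. ∎

*Proof of Lemma 7:* If $\kappa_m=0$, the vectors $Ag_i$ span the range of $A$ almost surely, and $P^\perp=D_m$.

Otherwise write $\kappa=\kappa_m$ and take $A=\operatorname{diag}(a_j)$. By sign symmetry, $\mathbb EP^\perp$ is diagonal. Let $\xi_l\in\mathbb R^k$ collect the $l$-th coordinates of $g_1,\dots,g_k$. Then

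$$P^\perp_{jj}=\min_{w\in\mathbb R^k}\Big\{(1-a_j\xi_j^\top w)^2+\sum_{l\ne j}a_l^2(\xi_l^\top w)^2\Big\}.$$

We separate large and small eigenvalues, as in [22]. Let $\mathcal H=\{l\ne j:a_l^2>\kappa\}$, and let $u$ be the sum of $a_l^2$ over the remaining $l\ne j$. The definition of $\kappa$ gives $|\mathcal H|+u/\kappa\le2m$.

Let $\tilde\xi$ be the projection of $\xi_j$ off $\{\xi_l:l\in\mathcal H\}$. Choosing $w=\theta\tilde\xi/\|\tilde\xi\|^2$ gives

$$\mathbb EP^\perp_{jj}\le(1-a_j\theta)^2+\frac{\theta^2u}{k-|\mathcal H|-2}\le(1-a_j\theta)^2+\theta^2\kappa .$$

The minimum over $\theta$ is $\kappa/(a_j^2+\kappa)$. ∎

*Proof of Lemma 8:* Write the data matrix as $[Z,E]=[G_1\Lambda^{1/2},G_2R^{1/2}]$, with $G_1,G_2$ independent standard Gaussian matrices. Put

$$\zeta=\frac{\|G_2\|^2}{s_{\min}(G_1)^2},\qquad \mathcal G=\Big\{\frac{\zeta\|R\|}{\lambda_r}\le1-\frac\gamma2\Big\}.$$

Let $V_1,V_2$ be the two row blocks of the bottom $q$ eigenvectors of the scatter matrix, and let $\Lambda'$ hold their eigenvalues. By Courant–Fischer, $\|\Lambda'\|\le\|E\|^2$. The first block of the eigenvector equation is

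$$V_1=(Z^\top Z)^{-1}V_1\Lambda'-(Z^\top Z)^{-1}Z^\top EV_2 .$$

On $\mathcal G$, the first term has Frobenius norm at most $(1-\gamma/2)\|V_1\|_F$. Hence

$$\|\hat P-P_0\|_F^2=2\|V_1\|_F^2\le\frac8{\gamma^2}\|(Z^\top Z)^{-1}Z^\top E\|_F^2 .$$

The last squared norm has mean $\operatorname{tr}(\Lambda^{-1})\operatorname{tr}R/(n'-r-1)$.

Off $\mathcal G$, both $\zeta>1+\gamma/2$ and $1<2\zeta\|R\|/\lambda_r$ hold. Gaussian singular value bounds [18] give $\mathbb P(\zeta>1+\gamma/2)\le Ce^{-c\gamma^2n'}$. Also $\mathbb E\zeta^2\le Cr^2$, because $s_{\min}(G_1)^{-2}\le\operatorname{tr}(G_1^\top G_1)^{-1}$ is a sum of $r$ inverse $\chi^2_{n'-r+1}$ variables.

The loss never exceeds $2r$, and $r\le\gamma^2n'$. The complement of $\mathcal G$ therefore contributes at most

$$4r\,\frac{\|R\|}{\lambda_r}\,\mathbb E\big[\zeta\,1\{\zeta>1+\gamma/2\}\big]\le Cr^2\frac{\|R\|}{\lambda_r}e^{-c\gamma^2n'}\le\frac{C\|R\|}{\lambda_r\gamma^2n'} .\qquad∎$$

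*Proof of Lemma 9:* Put $p=d-r$ and $\mu=\operatorname{diag}(\mu_1,\dots,\mu_p)$ with $\mu_j=\lambda_{r+j}$. We may assume $\mu\succ0$. The singular case follows by adding a small multiple of the identity and using lower semicontinuity of the divergence.

Under $\mathbb P_U$, the matrices $Z=XU$ and $E=XU_\perp$ are independent. The density of $E$ is $\omega(EE^\top)$, where

$$\omega(\Omega)=\text{const}\cdot\mathbb E_F\exp\big(-\tfrac12\operatorname{tr}(\Omega F^\top\mu^{-1}F)\big)$$

and $F$ is a uniform orthonormal $p\times n$ frame. The function $\log\omega$ is convex, since it is a log-Laplace transform. Its gradient is $-\Psi(\Omega)/2$, where $\Psi$ is positive definite and bounded.

Put $Z'=XU'$, $\Omega=XX^\top-ZZ^\top=EE^\top$, and $\Omega'=XX^\top-Z'Z'^\top$. Then

$$\mathrm{KL}(\mathbb P_U\,\|\,\mathbb P_{U'})=\tfrac12\,\mathbb E\operatorname{tr}\big[\Lambda^{-1}(Z'^\top Z'-Z^\top Z)\big]+\mathbb E\log\frac{\omega(\Omega)}{\omega(\Omega')}. \tag{11}$$

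Each column $u_a$ is an eigenvector of $\Sigma$, so $u_a'^\top\Sigma u_a'\le\lambda_a+\lambda_1\|u_a-u_a'\|^2$. The first term of (11) is thus at most $n\lambda_1\|U-U'\|_F^2/(2\lambda_r)$.

By convexity, the second term is at most $\frac12\mathbb E\langle\Psi(\Omega),ZZ^\top-Z'Z'^\top\rangle$. Since $Z'=ZU^\top U'+EU_\perp^\top U'$,

$$\mathbb E[ZZ^\top-Z'Z'^\top\mid E]\preceq\operatorname{tr}\big[\Lambda(I-U^\top U'U'^\top U)\big]I\preceq\lambda_1\|U-U'\|_F^2\,I .$$

It remains to bound $\mathbb E\operatorname{tr}\Psi$. The gradient of $\log\omega(EE^\top)$ in $E$ is $-\Psi E$. For $u>0$, put $T=(\Omega+uI)^{-1}$. The field $E\mapsto TE$ has divergence

$$p\operatorname{tr}T-\operatorname{tr}T\operatorname{tr}(T\Omega)-\operatorname{tr}(T^2\Omega)\le p\operatorname{tr}\Omega^{-1}.$$

Integration by parts gives $\mathbb E\operatorname{tr}(\Psi T\Omega)\le p\,\mathbb E\operatorname{tr}\Omega^{-1}$. Letting $u\to0$, we get $\mathbb E\operatorname{tr}\Psi\le p\,\mathbb E\operatorname{tr}\Omega^{-1}$.

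Finally, $\Omega$ has the law of $G\mu G^\top$ for a standard Gaussian $n\times p$ matrix $G$. We have $\mu\succeq\mu_{n+1}H$ with $H=\operatorname{diag}(\min\{1,\mu_j/\mu_{n+1}\})$. Lemma 11 yields

$$\mathbb E\operatorname{tr}\Omega^{-1}\le\frac n{\sum_{j>n+1}\mu_j}=\frac n{d\sigma_{n+1}^2}.$$

The second term of (11) is therefore at most $n\lambda_1\|U-U'\|_F^2/(2\sigma_{n+1}^2)$. Since $\sigma_{n+1}^2\le\lambda_r$, the claim follows. ∎

*Proof of Lemma 10:* With $\mu$ as above, write

$$X=ZU^\top+G\mu^{1/2}Q^\top U_\perp^\top,$$

where $Z,G,Q$ are independent and $G$ is standard Gaussian. Let $\mathcal V$ be the span of the samples, and let $\Theta$ be an orthonormal basis of the part of $\mathcal V$ orthogonal to $U$.

Since $Z$ has rank $r$, the orthogonal complement of $\Theta$ within $\mathcal V$ has a unique basis $U+\Xi$ with $U^\top\Xi=0$. This gives the formula for $P_X$. Moreover, for every $b\in\mathbb R^r$, the vector $\Xi b$ is the shortest $\xi\perp U$ such that $Ub+\xi\in\mathcal V$.

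To bound $\Xi$, let $m=\lfloor n/2\rfloor$. Let $\tilde Z$ be the projection of $Z$ off the first $m$ columns of $G$, and put $T=\tilde Z(\tilde Z^\top\tilde Z)^{-1}$. Then

$$X^\top T=U+U_\perp Q\mu^{1/2}G^\top T,$$

and the first $m$ rows of $G^\top T$ vanish. The remaining columns of $G$ are independent of $T$. By the minimality of $\Xi$,

$$\|\Xi\|\le\frac{\|\operatorname{diag}(\mu_{m+1},\mu_{m+2},\dots)^{1/2}G'\|}{s_{\min}(\tilde Z)},$$

where $G'$ is a standard Gaussian matrix with $r$ columns.

With probability at least $1-Ce^{-cn}$, the denominator is at least $c\sqrt{n\lambda_r}$ and the numerator is at most

$$\Big(\sum_{j>m}\mu_j\Big)^{1/2}+\sqrt{\mu_{m+1}}\,(\sqrt r+\sqrt n).$$

The numerator bound follows from Chevet's inequality and Gaussian concentration [22, Propositions 10.1 and 10.3]. Since $n\mu_{m+1}\le4\sum_{j>n/4}\mu_j=4d\sigma_{n/4}^2$, the bound on $\|\Xi\|$ follows.

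Now condition on $Z$ and $G$. The column spaces of $\Xi$ and $\Theta$ are fixed subspaces of $U^\perp$ rotated by $Q$. By concentration on the sphere [18], the projection of a fixed unit vector on such a subspace of dimension $l$ has squared norm at most $C(l+u)/d$, with probability at least $1-2e^{-u}$.

Apply this to the $d$ coordinate vectors with $l\le r$ and $u=C\log d$. Every row of $\Xi$ then has squared norm at most $C\|\Xi\|^2(r+\log d)/d$, which gives the bound on $\Xi_{\mathcal J}$.

For $\Theta$, use $l\le n$ and $u=Cs\log d$. Take a union bound over $1/2$-nets of the unit spheres of all coordinate sets of size $2s$. These nets have at most $(5d)^{2s}$ points in total. We obtain $\|\Theta_{\mathcal J}\|^2\le C(n+s\log d)/d\le Cn/d$. For sufficiently large constants, the failure probabilities sum to at most $d^{-\beta}/2$. ∎
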